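# Memoryless Sources Are Asymptotically the Worst Case after Random Interleaving, with Application to Constrained-Random Number Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed function becomes a hash function when its input is permuted and shifted at random, with the permutation and shift made public. We ask which general source is the hardest for it. On every finite abelian group, and up to $o(n)$ in entropy, the answer is a memoryless source with side information. In the binary case it is a Bernoulli source. This follows from an entropy inequality for two arbitrary independent vectors over finite alphabets, one of which is randomly interleaved. The inequality also gives an asymptotically sharp entropy-power inequality for such vectors. As an application, we build the multiterminal lossy source code based on constrained-random number generators from any linear codes that achieve the capacity of the binary symmetric channel, together with an arbitrarily small amount of universal hashing. The sources may be general, while the auxiliary sources have finite alphabets.

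## I. Introduction

Muramatsu [1] constructed one code for distributed source coding, multiple description coding, and source coding with side information at decoders. It applies to general sources, which need not be stationary or ergodic. Its encoders and decoders sample from a distribution constrained by the values of hash functions. These functions must make their values nearly uniform at the encoders (balanced coloring) and identify a sequence at the decoders (collision resistance). Both properties are derived from the $(\alpha,\beta)$-hash property [2], a relaxation of 2-universality [3].

Remark 7 of [1] contrasts these building blocks with those of [4], where codes for symmetric channels are assembled into codes for memoryless networks. The two kinds appear to be of different strength. A hash function must handle every distribution of sequences, whereas a channel code is tested against one product distribution. We therefore ask: *for a given function preceded by a random interleaver, can a general source be harder than every memoryless source?*

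The interleaver has to be known to the decoder. If it were hidden, the source would become exchangeable and its memory could not be exploited.

Random interleaving of a fixed code was analyzed in [5]. That bound matches random coding when the weight distribution is nearly binomial, which excludes polar and Reed–Muller codes. For finite-state channels, interleaving with multistage decoding [6], [7] produces memoryless subchannels with side information. There, the code is split into components that match the stages.

Among *memoryless* binary symmetric-output channels of a given capacity, the binary symmetric channel (BSC) has the least mutual information for every input distribution [8], [9]; see [10] for a recent application. This is a consequence of Mrs. Gerber's lemma [11]. Shamai and Wyner [12] extended that lemma to the sum of two independent *stationary* binary sources, and groups of order $2^k$ were studied in [13]. We know of no published comparison of this kind in which both vectors are arbitrary.

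We obtain the following results.

- Any vector $W$ over a finite alphabet can be replaced by a mixture of memoryless sources with asymptotically the same information spectrum. Up to $o(n)$, the replacement does not increase the entropy of any symbolwise combination of the interleaved $W$ with any independent vector (Theorem 1). For binary addition, Bernoulli sources suffice (Theorem 2).
- The least entropy of such a combination, given the entropies of the two vectors, has a single-letter limit (Example 1).
- For every function, linear or not, the worst-case hashing loss over general sources asymptotically equals that over memoryless sources (Theorem 3).
- Functions whose loss vanishes on memoryless sources can serve as the building blocks of the code in [1] (Theorem 4).

The entropy comparisons have an error of order $n^{1-c}$ for some $c>0$. To pass from entropy to error probability, Theorem 4 spends an arbitrarily small rate on 2-universal hashing. We make no claim about the complexity of sampling.

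Two ingredients of the proof are borrowed. Predicting a block of symbols from earlier blocks is the idea of multistage decoding [6], [7]. Revealing a few random coordinates to remove correlations is the pinning method of [14], [15]. We apply it along an interpolation that leaves some coordinates unused, as is done for random factor graphs in [16].

Section II fixes notation, Section III states the main theorems, and Section IV relates them to earlier results. Sections V and VI contain their proofs. The code is described in Section VII and analyzed in Section VIII.

## II. Definitions and Notations

Logarithms have base 2. The set of distributions on a finite set $\mathcal W$ is $\mathcal P(\mathcal W)$, and $W_{<j}\equiv(W_1,\dots,W_{j-1})$. The block length $n$ is usually omitted from the notation. We write
$$\imath(W|V)\equiv\frac1n\log\frac1{\mu_{W|V}(W|V)},$$
and $\imath(W)$ when $V$ is constant. Here $V$ may take values in any standard Borel space. The limits superior and inferior in probability of $\imath(W|V)$ are denoted by $\overline H(W|V)$ and $\underline H(W|V)$.

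Let $h$ be the binary entropy function and $p*p'\equiv p(1-p')+(1-p)p'$. The inverse $h^{-1}$ takes values in $[0,1/2]$, and we put $h^{-1}(x)\equiv1/2$ for $x>1$.

Throughout, $\Pi$ is a uniformly random permutation of the $n$ coordinates, independent of all sources. We put
$$q\equiv|\mathcal W|\ge2,\qquad \varepsilon_n\equiv n^{-1/(24q)}.$$
Constants in $O(\cdot)$ depend only on the sizes of the symbol alphabets. In particular, they do not depend on any distribution or function.

## III. Reduction of General Sources to Memoryless Sources

### A. Memoryless Sources

Let $\mathcal U,\mathcal W,\mathcal O$ be finite sets. Let $\star:\mathcal U\times\mathcal W\to\mathcal O$ be any map, applied to vectors symbol by symbol. Let $\Gamma(p,s)$ be the entropy of the $\star$-combination of two independent symbols with distributions $p$ and $s$.

**Definition 1.** Let $\nu$ be a probability measure on $\mathcal P(\mathcal W)$. The *memoryless source* $\nu$ consists of $n$ independent pairs $(B_i,S_i)$, where $S_i\sim\nu$ and $B_i$ has conditional distribution $S_i$. Its entropy is $H(\nu)\equiv H(B_1|S_1)$. For a random vector $U\in\mathcal U^n$ independent of $(B,S)$, let
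$$\Psi_U(\nu)\equiv\frac1nH(U\star B|S).$$

In the binary case, $B^{(x)}$ denotes a vector of independent Bernoulli$(h^{-1}(x))$ symbols, and
$$\psi_U(x)\equiv\frac1nH(U+B^{(x)}),$$
where addition is modulo 2.

### B. Defect of a Function

Let $\mathcal W$ be an abelian group. A *random interleaver with shift* is the map $\Theta w\equiv\Pi w+N$, where $N$ is uniform on $\mathcal W^n$ and independent of everything else.

**Definition 2.** Let $a:\mathcal W^n\to\mathcal C$ be a function of rate $r\equiv\frac1n\log|\mathcal C|$. Its *defect* at a source $(W,V)$ is
$$\mathrm{Def}(a;W|V)\equiv E\min\{\imath(W|V),r\}-\frac1nH(a(\Theta W)|\Theta,V).$$
Its *memoryless defect* is
$$\kappa(a)\equiv\sup_\nu\Big[\min\{H(\nu),r\}-\frac1nH(a(B+N)|N,S)\Big].$$

A hash value carries no more information than the source, and no more than its length allows. The defect measures the shortfall from this limit. When $a$ is linear, the shift has no effect and may be omitted.

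### C. Main Theorems

**Theorem 1.** For every random vector $W\in\mathcal W^n$, there is an assignment $w\mapsto\nu_w$ of memoryless sources such that
$$E\,|H(\nu_W)-\imath(W)|=O(\varepsilon_n)\tag{1}$$
and
$$\frac1nH(U\star\Pi W\,|\,\Pi)\ge E\,\Psi_U(\nu_W)-O(\varepsilon_n)\tag{2}$$
for every map $\star$ and every random vector $U\in\mathcal U^n$ independent of $W$. The assignment depends on neither $U$ nor $\star$.

**Theorem 2.** For all independent random vectors $U,W\in\{0,1\}^n$,
$$\frac1nH(U+\Pi W\,|\,\Pi)\ge E\,\psi_U(\imath(W))-O(\varepsilon_n).$$

**Theorem 3.** Let $\mathcal W$ be a finite abelian group. For every function $a$ on $\mathcal W^n$,
$$\sup_{(W,V)}\mathrm{Def}(a;W|V)=\kappa(a)+O(\varepsilon_n).\tag{3}$$
When $\mathcal W=\{0,1\}$, put $\phi_a(x)\equiv\frac1nH(a(B^{(x)}+N)|N)$. Then every $(W,V)$ satisfies
$$\frac1nH(a(\Theta W)|\Theta,V)\ge E\,\phi_a(\imath(W|V))-O(\varepsilon_n),\tag{4}$$
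and $\kappa(a)=r-\phi_a(r)$ if $r\le1$. In particular, a binary matrix $A$ with $nr\le n$ rows has
$$\kappa(A)=\frac1nH(B^{(r)}|AB^{(r)}).$$

Theorem 1 is proved in Section V. Theorems 2 and 3 are deduced from it in Section VI.

## IV. Entropy-Power Inequality, Worst-Case Noise, and Hash Property Revisited

### A. Entropy-Power Inequality

**Example 1.** For $0\le x\le\log|\mathcal U|$ and $0\le y\le\log q$, let
$$F(x,y)\equiv\min\Big\{\iint\Gamma(p,s)\,\lambda(dp)\,\nu(ds):\ H(\lambda)\ge x,\ H(\nu)\ge y\Big\},$$
where $\lambda$ and $\nu$ are memoryless sources on $\mathcal U$ and $\mathcal W$. We show that
$$\lim_{n\to\infty}\ \min_{H(U)\ge nx,\ H(W)\ge ny}\ \frac1nH(U\star\Pi W|\Pi)=F(x,y),\tag{5}$$
where $U$ and $W$ range over all independent random vectors.

Let $\lambda$ be the law of $\mu_{U_i|U_{<i}}(\cdot|U_{<i})$ for a uniform index $i$. Then $H(\lambda)=H(U)/n$, and
$$\Psi_U(\nu)\ge\frac1n\sum_iH(U_i\star B_i|U_{<i},B_{<i},S)=\iint\Gamma\,d\lambda\,d\nu .$$
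The right side is linear in $\nu$, and (1) gives $H(E\nu_W)\ge H(W)/n-O(\varepsilon_n)$. Since $F$ is lower semicontinuous by compactness, (2) yields the lower bound in (5).

For the upper bound, give $U$ and $W$ independent coordinates with distributions $p_i$ and $s_j$. The entropy in (5) is then $n^{-2}\sum_{i,j}\Gamma(p_i,s_j)$. Let the empirical measures of $(p_i)$ and $(s_j)$ converge to a minimizing pair. Making $o(n)$ of these distributions uniform meets the entropy constraints.

For binary addition, Lemma 2 in the Appendix gives $F(x,y)=h(h^{-1}(x)*h^{-1}(y))$. Thus the inequality of [12] holds asymptotically for arbitrary vectors once one of them is interleaved. Without $\Pi$ it fails, as two vectors uniform on the same subspace of dimension $n/2$ show.

### B. Worst-Case Noise

**Example 2.** Let $W$ be uniform on any set of $2^{nx}$ binary vectors. By Theorem 2, every input $U$ satisfies
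$$I(U;U+\Pi W|\Pi)\ge I(U;U+B^{(x)})-O(n\varepsilon_n).$$
Hence the extremal property of the BSC [8], [9] extends to interleaved noise with arbitrary dependence.

The spectrum in Theorem 2 cannot be replaced by its mean. Let $W$ be zero or uniform with probability $1/2$ each, and let $U$ be uniform on a capacity-achieving BSC code of rate $1/2$. Then $\frac1nH(U+\Pi W|\Pi)\to3/4$, whereas $\psi_U(1/2)\to1$.

### C. Hash Property

**Example 3.** Let $A$ be a random binary matrix whose law is invariant under column permutations, such as a regular low-density parity-check ensemble of fixed degrees. Averaging (4) over $A$ gives
$$\frac1nH(AW|A,V)\ge E\,\bar\phi(\imath(W|V))-O(\varepsilon_n),\qquad\bar\phi(x)\equiv\frac1nH(AB^{(x)}|A).$$
The Bernoulli source is therefore asymptotically the worst at every entropy level, even when the ensemble does not achieve capacity.

**Example 4.** Let $A$ be full-rank parity-check matrices with rates tending to $r\in(0,1)$. Assume that the bit error probability of their codes vanishes on every BSC whose noise entropy $x$ is below $r$. Fano's inequality gives $\phi_A(x)\to x$ for all $x<r$, so $\kappa(A)\to0$. Polar codes [17] and Reed–Muller codes [18] are instances.

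These two families do not have the hash property after interleaving. Their minimum distance is $d_n=o(n)$, so the collision probabilities between a vector and the other vectors within distance $d_n$ sum to at least 1. There are only $2^{o(n)}$ such vectors. Hence $\alpha\to1$ forces $\liminf\beta\ge1$ in the definition in [1].

## V. Proof of Theorem 1

We may assume that $n$ is large. Put
$$\ell\equiv\lceil n^{1/3}\rceil,\qquad T\equiv\lceil n^{2/3}\rceil,\qquad\delta\equiv n^{-1/(6q)}=\varepsilon_n^4,\qquad M\equiv\lceil1/\delta\rceil.$$
Divide $\{1,\dots,n\}$ into consecutive blocks $J_1,J_2,\dots$ of length $\ell$, the last possibly shorter.

### A. Construction of $\nu_w$

For $j\in J_k$, let $W^{[j]}$ be the part of $W$ in the blocks before $J_k$. We may reorder the coordinates of $W$ in any fixed way, because this does not change the left side of (2). Some order satisfies
$$\sum_{j=1}^nH(W_j|W^{[j]})\le H(W)+\ell\log q.\tag{6}$$
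To see this, choose the order uniformly, and let $e_j$ be the mean of $H(W_j|W_{<j})$. The sequence $e_j$ is nonincreasing and sums to $H(W)$. The mean contribution of $J_k$ to (6) is $|J_k|e_{(k-1)\ell+1}$. This is at most $\ell\log q$ for $k=1$, and at most $\sum_{j\in J_{k-1}}e_j$ otherwise. We fix an order satisfying (6).

Let $p$ be the conditional distribution of $W_j$ given $W^{[j]}$, defined arbitrarily on null events. Round it to
$$S_j(w)\equiv\frac{\lceil Mp(w)\rceil}{\sum_{w'}\lceil Mp(w')\rceil}\ge\frac{M}{M+q}\,p(w).$$
We call $S_j$ the *label* of coordinate $j$. Labels lie in a fixed set $\mathcal Q$ with $|\mathcal Q|\le(M+1)^q=O(n^{1/6})$, and their nonzero entries are at least $1/(M+q)$. We define $\nu_W$ as the empirical measure of $S_1,\dots,S_n$.

Since $S_j$ is a function of $W_{<j}$, the product $Q(w)\equiv\prod_jS_j(w_j)$ is a probability distribution. From (6),
$$D(\mu_W\|Q)\le\ell\log q+n\log(1+q/M)=O(n\delta).\tag{7}$$

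### B. Proof of (1)

The negative part of a log-likelihood ratio has mean at most 1. Therefore (7) gives
$$E\,\Big|n\,\imath(W)-\log\frac1{Q(W)}\Big|=O(n\delta).$$
Next,
$$\log\frac1{Q(W)}-nH(\nu_W)=\sum_j\Big[\log\frac1{S_j(W_j)}-H(S_j)\Big],$$
where $H(S_j)$ denotes the entropy of the distribution $S_j$. Each summand is almost surely at most $\log(M+q)$ in absolute value.

Let $P_j$ be the conditional distribution of $W_j$ given $W_{<j}$. The conditional mean of the $j$-th summand is at most $\|P_j-S_j\|_1\log(M+q)$ in absolute value. Since $\sum_jE\,D(P_j\|S_j)=D(\mu_W\|Q)$, Pinsker's inequality bounds the expected total of these quantities by $O(n\sqrt\delta\log n)$. What remains is a martingale with standard deviation $O(\sqrt n\log n)$. This proves (1).

### C. Interpolation

Sort the labels inside each block according to a fixed order on $\mathcal Q$, and call the result $L=(S'_1,\dots,S'_n)$. It is a function of $W$, it determines $\nu_W$, and
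$$H(L)\le\lceil n/\ell\rceil\,|\mathcal Q|\log(\ell+1)=O(n\delta).\tag{8}$$

Let $\sigma$ be a uniform permutation independent of $(U,W)$. Given $(U,W,\sigma)$, draw $B_j\sim S'_j$ independently. Then $(U,\sigma,B)$ is conditionally independent of $W$ given $L$. Put
$$\tilde U_j\equiv U_{\sigma(j)},\qquad O_j\equiv\tilde U_j\star W_j,\qquad O'_j\equiv\tilde U_j\star B_j.$$
We have $H(U\star\Pi W|\Pi)=H(O_1,\dots,O_n|\sigma)$.

Let $K\equiv\lfloor(n-T)/\ell\rfloor$. The positions after $K\ell$, of which there are between $T$ and $T+\ell$, are kept in reserve. For $0\le t<T$, let $Z_t\equiv(\tilde U_{K\ell+1},\dots,\tilde U_{K\ell+t})$. For $0\le k\le K$, define
$$\mathcal H_k\equiv\frac1T\sum_{t=0}^{T-1}H\big(O_{J_1},\dots,O_{J_k},O'_{J_{k+1}},\dots,O'_{J_K}\,\big|\,L,\sigma,Z_t\big).$$
At the two ends,
$$H(U\star\Pi W|\Pi)\ge\mathcal H_K,\qquad\mathcal H_0\ge H(O'_1,\dots,O'_n|L,\sigma)-O(T).\tag{9}$$

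For $s\in\mathcal Q^n$, let $G(s)$ be the entropy of $U\star B^s$, where $B^s$ is independent of $U$ and has independent coordinates with distributions $s_i$. Changing one $s_i$ changes $G$ by at most $\log|\mathcal O|$.

For a given value of $L$, the last entropy in (9) is the mean of $G$ over all sequences with empirical measure $\nu_W$. On the other hand, $n\Psi_U(\nu_W)$ is the mean of $G$ over i.i.d. sequences with law $\nu_W$. An i.i.d. sequence can be turned into a uniform sequence of that empirical measure by correcting its surplus entries at random. The expected number of corrections is at most $\sqrt{n|\mathcal Q|}$. Consequently,
$$\mathcal H_0\ge nE\,\Psi_U(\nu_W)-O(n^{2/3}).\tag{10}$$

### D. Replacement of One Block

Fix $k\in\{1,\dots,K\}$ and let
$$\Omega\equiv(L,O_{J_1},\dots,O_{J_{k-1}},O'_{J_{k+1}},\dots,O'_{J_K}).$$
By the chain rule, $\mathcal H_k-\mathcal H_{k-1}$ is the average over $t$ of
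$$H(O_{J_k}|\Omega,\sigma,Z_t)-H(O'_{J_k}|\Omega,\sigma,Z_t).$$
Fix $t$. For $j\in J_k$, let $p_j$ be the conditional distribution of $\tilde U_j$ given $(\Omega,\sigma,Z_t)$.

*Upper bound on the second entropy.* Given $(\Omega,\sigma,Z_t)$, the symbol $B_j$ has distribution $S'_j$ and is independent of $\tilde U_j$. Hence
$$H(O'_{J_k}|\Omega,\sigma,Z_t)\le\sum_{j\in J_k}E\,\Gamma(p_j,S'_j)=\sum_{j\in J_k}E\,\Gamma(p_j,S_j).\tag{11}$$

To verify the equality, let $\sigma^-$ be the restriction of $\sigma$ to the complement of $J_k$. The pair $(\Omega,Z_t)$ is a function of $(U,W,B,\sigma^-)$. Given these four variables, $\sigma$ maps $J_k$ by a uniform bijection onto a set $I$ determined by $\sigma^-$. Thus $p_j=\rho_{\sigma(j)}$, where $\rho_i$ is the conditional distribution of $U_i$ given $(\Omega,\sigma^-,Z_t)$. Because $S'_{J_k}$ is a rearrangement of $S_{J_k}$, both sums in (11) equal
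$$\frac1\ell\,E\sum_{i\in I}\sum_{j\in J_k}\Gamma(\rho_i,S_j).$$

*Lower bound on the first entropy.* Let $\Lambda_j$ consist of $S_j$ and the pairs $(\tilde U_l,W_l)$ with $l\in J_k$ and $l<j$. Put $F_j\equiv(\Omega,\sigma,Z_t,\Lambda_j)$ and
$$D_{j,t}\equiv E\,D\big(\mu_{\tilde U_jW_j|F_j}\,\big\|\,p_j\times S_j\big).$$
On a finite alphabet, $|H(P)-H(P')|=O(\|P-P'\|_1^{1/2})$. The chain rule, Pinsker's inequality and Jensen's inequality therefore give
$$H(O_{J_k}|\Omega,\sigma,Z_t)\ge\sum_{j\in J_k}H(O_j|F_j)\ge\sum_{j\in J_k}\Big[E\,\Gamma(p_j,S_j)-O(D_{j,t}^{1/4})\Big].\tag{12}$$

Subtracting (11) from (12), averaging over $t$, and summing over $k$, we obtain
$$\mathcal H_K-\mathcal H_0\ge-O\Big(\frac1T\sum_{t<T}\sum_{j\le K\ell}D_{j,t}^{1/4}\Big).\tag{13}$$

### E. Evaluation of the Divergences

For $j\in J_k$, the divergence splits as
$$D_{j,t}=\Big[E\log\frac1{S_j(W_j)}-H(W_j|F_j)\Big]+I(\tilde U_j;\Lambda_j,W_j|\Omega,\sigma,Z_t).\tag{14}$$

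*The first term.* The variable $F_j$ is a function of $(W_{<j},L,U,\sigma,B)$. By the conditional independence stated in Section V-C, $H(W_j|F_j)\ge H(W_j|W_{<j},L)$. The first term of (14) is thus at most
$$\beta_j\equiv E\log\frac1{S_j(W_j)}-H(W_j|W_{<j},L).$$
Each $\beta_j$ is a conditional divergence and is nonnegative. By (7) and (8),
$$\sum_{j=1}^n\beta_j=D(\mu_W\|Q)+H(L)=O(n\delta).\tag{15}$$

*The second term.* Let $\Xi\equiv(S_{J_k},W_{J_k})$. Call a position *free* if it belongs to $J_k$ or to the reserve. There are at least $T+\ell$ free positions. Permuting the values of $\sigma$ on them preserves the law of $(U,W,B,\sigma)$ and leaves $(\Omega,\Xi)$ unchanged. Hence, for distinct free positions $l_0,\dots,l_t$, the quantities
$$u_t\equiv H(\tilde U_{l_0}|\tilde U_{l_1},\dots,\tilde U_{l_t},\Omega,\sigma),\qquad v_t\equiv H(\tilde U_{l_0}|\tilde U_{l_1},\dots,\tilde U_{l_t},\Omega,\sigma,\Xi)$$
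depend only on $t$, and $v_t$ is nonincreasing.

The pair $(\Lambda_j,W_j)$ is determined by $\Xi$ and fewer than $\ell$ free symbols other than $\tilde U_j$. The second term of (14) is therefore at most $u_t-v_{t+\ell}$.

By the chain rule, $\sum_{t<T}(u_t-v_t)$ is a conditional mutual information between $\Xi$ and $T$ free symbols. It is at most $H(\Xi)\le\ell\log(q|\mathcal Q|)$. By telescoping, $\sum_{t<T}(v_t-v_{t+\ell})\le\ell\log|\mathcal U|$. It follows that
$$\frac1T\sum_{t<T}(u_t-v_{t+\ell})=O\Big(\frac{\ell\log n}{T}\Big)=O(\delta).\tag{16}$$

From (14)–(16), the average of $D_{j,t}$ over $j$ and $t$ is $O(\delta)$. By concavity of the fourth root, (13) becomes $\mathcal H_K\ge\mathcal H_0-O(n\varepsilon_n)$. Together with (9) and (10), this proves (2). ∎

## VI. Proof of Theorems 2 and 3

### A. Proof of Theorem 2

By Lemma 3 in the Appendix, $\Psi_U(\nu_W)\ge\psi_U(H(\nu_W))$ and $\psi_U$ is 1-Lipschitz. The claim follows from (1) and (2). ∎

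### B. Proof of Theorem 3

Assume first that $V$ is constant. The vector $U\equiv\Theta W$ is uniform and independent of $(W,\Pi)$, and $N=U-\Pi W$. With $C\equiv a(U)$, expanding $H(C,N|\Pi)$ in two ways gives
$$H(a(\Theta W)|\Theta)=H(C)-n\log q+H(U-\Pi W|C,\Pi).$$
In the same way, a memoryless source satisfies
$$n\Phi_a(\nu)\equiv H(a(B+N)|N,S)=H(C)-n\log q+H(U-B|C,S),\tag{17}$$
where $U$ is uniform and independent of $(B,S)$.

Apply Theorem 1, with $u\star w=u-w$, to each conditional distribution of $U$ given $C=c$. Since $\nu_w$ does not depend on $c$, we may average over $c$ to obtain
$$\frac1nH(a(\Theta W)|\Theta)\ge E\,\Phi_a(\nu_W)-O(\varepsilon_n).\tag{18}$$
By definition, $\Phi_a(\nu)\ge\min\{H(\nu),r\}-\kappa(a)$. Then (1) shows that the defect is at most $\kappa(a)+O(\varepsilon_n)$. A general $V$ is handled by conditioning on its value and averaging.

Conversely, take $(W,V)=(B,S)$. Its law is invariant under permutations, and $E|\imath(B|S)-H(\nu)|=O(n^{-1/2})$ uniformly in $\nu$. Taking the supremum over $\nu$ completes the proof of (3).

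In the binary case, (17) and Lemma 3 show that $\Phi_a(\nu)\ge\phi_a(H(\nu))$ and that $\phi_a$ is nondecreasing and 1-Lipschitz. Then (18) and (1) give (4). Moreover, $\min\{x,r\}-\phi_a(x)$ is largest at $x=r$, so $\kappa(a)=r-\phi_a(r)$. ∎

## VII. Code Construction

We recall the network of [1]. The set $\mathcal I$ of encoders has a partition $\mathfrak S$, and the encoders in $\mathcal S\in\mathfrak S$ observe a general source $X_{\mathcal S}$. Decoder $j\in\mathcal J$ observes $Y_j$ and the codewords indexed by $\mathcal I_j$. It outputs reproductions indexed by $k\in\mathcal K_j$, which are evaluated by arbitrary distortion measures $d_k^{(n)}$.

From now on, $W_i\in\mathcal W^n$ denotes the auxiliary vector of encoder $i$, where $\mathcal W$ is a finite abelian group. The joint distribution is $\mu_{X_{\mathcal I}Y_{\mathcal J}}\prod_{\mathcal S}\mu_{W_{\mathcal S}|X_{\mathcal S}}$. Let functions $\zeta_k$ satisfy
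$$\operatorname*{p-limsup}_{n\to\infty}\ d_k^{(n)}\big(X_{\mathcal I},Y_{\mathcal J},\zeta_k(W_{\mathcal I_j},Y_j)\big)\le D_k\tag{19}$$
for all $j$ and $k\in\mathcal K_j$.

The building blocks are functions $a_i:\mathcal W^n\to\mathcal W^{m_i}$ and $b_i:\mathcal W^n\to\mathcal W^{m'_i}$, whose rates tend to $r_i>0$ and $R_i$. No nesting relation between them is required. Fix $\gamma$ with $0<\gamma\log q<\min_ir_i$, and let $t\equiv\lceil\gamma n\rceil$. For each $i$, draw the following independently:

- interleavers with shift $\Theta_i$ and $\Theta'_i$;
- a bijection $\tau_i$ of $\mathcal W^{m_i}$ whose first $m_i-t$ output symbols form a 2-universal hash function, such as a uniform bijection or, over a field, a uniform invertible matrix;
- a 2-universal hash function $\xi_i:\mathcal W^n\to\mathcal W^t$.

Let $f_i(w)$ be the first $m_i-t$ symbols of $\tau_i(a_i(\Theta_iw))$. Let $g_i(w)$ consist of the other $t$ symbols, $b_i(\Theta'_iw)$, and $\xi_i(w)$. Fixing $f_i(w)$ thus confines $a_i(\Theta_iw)$ to a list of $q^t$ values.

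These functions are used as in [1, Section VIII]. All parties share vectors $c_i$. The encoders in $\mathcal S$ use common random numbers to draw one $w_{\mathcal S}$ from $\mu_{W_{\mathcal S}|X_{\mathcal S}}$, constrained by $f_i(w_i)=c_i$ for $i\in\mathcal S$. An error is declared if this constraint has probability zero. Encoder $i$ sends $g_i(w_i)$. Decoder $j$ draws $\hat w_{\mathcal I_j}$ from $\mu_{W_{\mathcal I_j}|Y_j}$, constrained by the values of $f_i$ and $g_i$ for $i\in\mathcal I_j$, and applies the functions $\zeta_k$.

**Theorem 4.** Assume (19), and assume that $\kappa(a_i)\to0$ and $\kappa(b_i)\to0$ for all $i$. Suppose that
$$\sum_{i\in\mathcal S'}r_i<\underline H(W_{\mathcal S'}|X_{\mathcal S}),\tag{20}$$
$$\sum_{i\in\mathcal I'}[r_i+R_i]>\overline H(W_{\mathcal I'}|W_{\mathcal I_j\setminus\mathcal I'},Y_j)\tag{21}$$
for all $\mathcal S\in\mathfrak S$, $j\in\mathcal J$, and nonempty $\mathcal S'\subset\mathcal S$ and $\mathcal I'\subset\mathcal I_j$. Then the rate of encoder $i$ tends to $R_i+2\gamma\log q$. For every $\eta>0$, the vectors $c_i$ and all random choices can be fixed so that the probability that some distortion exceeds $D_k+\eta$ tends to zero.

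**Remark 1.** Conditions (20) and (21) are those of [1, Theorem 3]. For binary $\mathcal W$, Example 4 allows $a_i$ and $b_i$ to be parity-check matrices of any capacity-achieving linear BSC codes of the required rates. Binary blocks also serve for any other finite alphabet: write each symbol with $\lceil\log q\rceil$ bits and use blocks of length $n\lceil\log q\rceil$. Only the normalization in the proof changes.

## VIII. Proof of Theorem 4

We first show that the building blocks transform information spectra in the same way as random binning.

**Lemma 1.** Let $m$ be fixed, and let $a_1,\dots,a_m$ have vanishing memoryless defects and rates tending to $r_1,\dots,r_m$. For a general source $(W_1,\dots,W_m,V)$, put $C_k\equiv a_k(\Theta_kW_k)$, where $\Theta=(\Theta_1,\dots,\Theta_m)$ has independent components. Then
$$\imath(C_1,\dots,C_m|V,\Theta)-\min_{\mathcal T\subset\{1,\dots,m\}}\Big[\imath(W_{\mathcal T}|V)+\sum_{k\notin\mathcal T}r_k\Big]\to0$$
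in probability.

*Proof.* For one function of rate $r$, let $\Delta\equiv\min\{\imath(W|V),r\}-\imath(C|V,\Theta)$. We always have $\imath(C|V,\Theta)\le\imath(W|V)$, and the probability of $\imath(C|V,\Theta)>r+s$ is at most $2^{-ns}$. The negative part of $\Delta$ therefore has mean $O(1/n)$. Theorem 3 gives $E\Delta\le o(1)$, so $E|\Delta|\to0$.

For $\mathcal T\subset\{k+1,\dots,m\}$, let $G_k(\mathcal T)\equiv\imath(C_1,\dots,C_k,W_{\mathcal T}|V,\Theta)$. Apply the preceding paragraph to $W_k$, with side information consisting of $V$, $C_1,\dots,C_{k-1}$, $W_{\mathcal T}$, and the interleavers other than $\Theta_k$. The chain rule gives
$$G_k(\mathcal T)-\min\{G_{k-1}(\mathcal T\cup\{k\}),\ G_{k-1}(\mathcal T)+r_k\}\to0$$
in probability. Iterate from $G_m(\emptyset)$ down to $G_0(\mathcal T)=\imath(W_{\mathcal T}|V)$. ∎

Now put $C_i\equiv a_i(\Theta_iW_i)$ and $C'_i\equiv b_i(\Theta'_iW_i)$, and let $\Theta$ denote all the interleavers.

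*Balanced coloring.* Lemma 1 and (20) give
$$\underline H(C_{\mathcal S'}|X_{\mathcal S},\Theta)=\sum_{i\in\mathcal S'}r_i$$
for every nonempty $\mathcal S'\subset\mathcal S$. The value $f_i(W_i)$ is a 2-universal hash of $C_i$ with limiting rate $r_i-\gamma\log q$. Let $\Delta_{\mathcal S}$ be the expected variational distance between the uniform distribution and the distribution of $f_{\mathcal S}(W_{\mathcal S})$ given $X_{\mathcal S}$ and the random functions. Lemma 4(a) in the Appendix shows that $\Delta_{\mathcal S}\to0$.

*Collision resistance.* Apply Lemma 1 to the family in which each $W_i$, $i\in\mathcal I_j$, is listed twice, once with $a_i$ and once with $b_i$. For a subfamily $\mathcal T$, let $\mathcal I'$ be the set of indexes neither of whose copies belongs to $\mathcal T$. The corresponding term of the minimum is at least
$$\imath(W_{\mathcal I_j\setminus\mathcal I'}|Y_j)+\sum_{i\in\mathcal I'}[r_i+R_i].$$
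By (21), this is at least $\imath(W_{\mathcal I_j}|Y_j)$ with probability tending to one. With $V_j\equiv(Y_j,\Theta,C_{\mathcal I_j},C'_{\mathcal I_j})$, it follows that the nonnegative quantity
$$\imath(W_{\mathcal I_j}|V_j)=\imath(W_{\mathcal I_j}|Y_j)-\imath(C_{\mathcal I_j},C'_{\mathcal I_j}|Y_j,\Theta)$$
tends to zero in probability. Hence $\overline H(W_{\mathcal I'}|W_{\mathcal I_j\setminus\mathcal I'},V_j)=0$ for all $\mathcal I'\subset\mathcal I_j$.

Knowing $(f_i(W_i),g_i(W_i))$ is equivalent to knowing $(C_i,C'_i,\xi_i(W_i))$, and each $\xi_i$ has positive rate. By Lemma 4(b), the decoder's sample differs from $W_{\mathcal I_j}$ with a probability $P_j$ that tends to zero.

*Error probability.* The last step follows [1, Section IX] and [19]. In an ideal experiment, $W_{\mathcal I}$ follows the prescribed joint distribution and $c_i=f_i(W_i)$. In the actual code, the $c_i$ are uniform and independent of the sources. Given the sources, the random functions and $c_{\mathcal I}$, both experiments generate the remaining variables in the same way. Since the groups $W_{\mathcal S}$ are conditionally independent given the sources, the variational distance between the experiments is at most $\sum_{\mathcal S}\Delta_{\mathcal S}$.

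The average error probability of the code is therefore at most
$$\sum_{\mathcal S}\Delta_{\mathcal S}+\sum_jP_j+\sum_j\sum_{k\in\mathcal K_j}\Pr\Big(d_k^{(n)}\big(X_{\mathcal I},Y_{\mathcal J},\zeta_k(W_{\mathcal I_j},Y_j)\big)>D_k+\eta\Big).$$
The last sum vanishes by (19). Some realization of the functions, the vectors $c_i$, and the random numbers performs at least as well as the average. ∎

## Appendix

### A. Binary Memoryless Sources

**Lemma 2 ([11]).** For $p\in[0,1]$, the function $x\mapsto h(p*h^{-1}(x))$ is convex, nondecreasing and 1-Lipschitz on $[0,1]$.

Convexity is Mrs. Gerber's lemma. For $p\le1/2$ and $y=h^{-1}(x)$, the derivative is $(1-2p)h'(p*y)/h'(y)\in[0,1]$, which gives the other two properties. The case $p>1/2$ is symmetric.

The next lemma is the known extremal property of the BSC [8], [9]. We include the short proof.

**Lemma 3.** For binary addition and every $U$, we have $\Psi_U(\nu)\ge\psi_U(H(\nu))$. The function $\psi_U$ is nondecreasing and 1-Lipschitz.

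*Proof.* Let the pairs $(B_i,S_i)$ be independent but not necessarily identically distributed. The law of the $i$-th pair affects $H(U+B|S)$ only through
$$H\big(U_i+B_i\,\big|\,(U_l+B_l)_{l\ne i},S\big)=E\,h\big(p*h^{-1}(x_i)\big).$$
Here $x_i$ is the entropy of the distribution $S_i$, and $p$ is the conditional probability of $U_i=1$, which is independent of $S_i$. By Lemma 2, replacing the pair by a Bernoulli symbol of entropy $Ex_i$ does not increase this quantity. Raising the entropy of that symbol by $s$ increases the quantity by an amount in $[0,s]$. Apply these two observations to each coordinate in turn. ∎

### B. 2-Universal Hash Functions

A random function into a finite set $\mathcal C$ is 2-universal if any two distinct inputs collide with probability at most $1/|\mathcal C|$.

**Lemma 4 ([1, Lemmas 15 and 18] with $\alpha=1$, $\beta=0$).** Let $(W_{\mathcal I},V)$ be a general source in which each $W_i$ takes finitely many values for each $n$. Let $F_i$ be 2-universal hash functions with rates tending to $\rho_i$, independent of each other and of the source.

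(a) Suppose that $\sum_{i\in\mathcal I'}\rho_i<\underline H(W_{\mathcal I'}|V)$ for all nonempty $\mathcal I'\subset\mathcal I$. Then the expected variational distance between the uniform distribution and the distribution of $F_{\mathcal I}(W_{\mathcal I})$ given $(F_{\mathcal I},V)$ tends to zero.

(b) Suppose that $\sum_{i\in\mathcal I'}\rho_i>\overline H(W_{\mathcal I'}|W_{\mathcal I\setminus\mathcal I'},V)$ for all nonempty $\mathcal I'\subset\mathcal I$. Then a sample from the distribution of $W_{\mathcal I}$ given $(F_{\mathcal I},F_{\mathcal I}(W_{\mathcal I}),V)$ equals $W_{\mathcal I}$ with probability tending to one.

## References

[1] J. Muramatsu, "Distributed source coding, multiple description coding, and source coding with side information at decoders using constrained-random number generators," arXiv preprint, Oct. 2024.

[2] J. Muramatsu and S. Miyake, "Hash property and coding theorems for sparse matrices and maximum-likelihood coding," *IEEE Trans. Inform. Theory*, vol. 56, no. 5, 2010.

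[3] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, 1979.

[4] N. Ghaddar, S. Ganguly, L. Wang, and Y.-H. Kim, "A Lego-brick approach to coding for network communication," *IEEE Trans. Inform. Theory*, vol. 70, no. 2, 2024.

[5] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inform. Theory*, vol. 45, no. 6, 1999.

[6] M. Mushkin and I. Bar-David, "Capacity and coding for the Gilbert–Elliott channels," *IEEE Trans. Inform. Theory*, vol. 35, no. 6, 1989.

[7] J. B. Soriaga, H. D. Pfister, and P. H. Siegel, "Determining and approaching achievable rates of binary intersymbol interference channels using multistage decoding," *IEEE Trans. Inform. Theory*, vol. 53, no. 4, 2007.

[8] Y. Geng, C. Nair, S. Shamai, and Z. V. Wang, "On broadcast channels with binary inputs and symmetric outputs," *IEEE Trans. Inform. Theory*, vol. 59, no. 11, 2013.

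[9] E. Şaşoğlu, *Polar Coding Theorems for Discrete Systems*, Ph.D. thesis, EPFL, 2011.

[10] K. Kasai, "MacKay-Neal codes achieve capacity under MAP decoding," arXiv:2610.10277, 2026.

[11] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inform. Theory*, vol. 19, no. 6, 1973.

[12] S. Shamai and A. D. Wyner, "A binary analog to the entropy-power inequality," *IEEE Trans. Inform. Theory*, vol. 36, no. 6, 1990.

[13] V. Jog and V. Anantharam, "The entropy power inequality and Mrs. Gerber's lemma for groups of order $2^n$," *IEEE Trans. Inform. Theory*, vol. 60, no. 7, 2014.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

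[16] A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, N. Müller, K. Panagiotou, and M. Pasch, "Inference and mutual information on random factor graphs," arXiv:2007.07494, 2020.

[17] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inform. Theory*, vol. 55, no. 7, 2009.

[18] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inform. Theory*, vol. 70, no. 2, 2024.

[19] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inform. Theory*, vol. 60, no. 11, 2014.
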